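# Recurrence of Learning Processes via the Limit Set of an Orbit

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelson and Nelken proved that, under a weak continuity assumption, almost every orbit of a learning process either visits an open target set infinitely often or approaches the states from which the target is inaccessible. We give a short proof that examines only one step of the learning rule. It shows that the limit points of an orbit almost surely form an absorbing set, and the theorem follows at once. No martingales, zero–one laws, strong Markov property or lower bounds on hitting probabilities are needed.

**Keywords:** learning processes, recurrence, limit set, absorbing set

## 1 Introduction

Suppose that a learning process is able to reach a target set. Must it actually do so, and keep returning? The main result of Mendelson and Nelken (2001, Corollary 2.6) answers this for an open target in a compact state space, under a continuity assumption that admits discontinuous rules such as the Perceptron. With probability 1, an orbit that eventually stops visiting the target approaches the set of states from which the target cannot be reached.

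Their proof has three stages. Continuity is extended from one learning step to arbitrarily many, which makes the probability of reaching the target lower semicontinuous. This probability is then bounded below on a sequence of compact sets. Finally, a recurrence theorem (Orey, 1971), proved by martingale convergence, converts the bounds into infinitely many visits.

The same plan is standard for Feller chains (Meyn and Tweedie, 1993, Chapters 6 and 9), whose recurrence on compact spaces is reviewed by Carlsson (2005). Versions of it are used for randomly switched flows (Benaïm et al., 2012, Proposition 3.13) and for iterated function systems (Barnsley et al., 2014, Theorem 13). The stages can be shortened, for instance by replacing martingales with stopping times or repeated trials. One must still control paths of arbitrary length, make the control uniform, and then deduce recurrence.

We avoid this plan by studying the limit set of the orbit, with no reference to the target. If the orbit abandons an open set, its chance of stepping into that set tends to zero. By continuity, this chance equals zero at every limit point. But the abandoned open sets cover the complement of the limit set, so the limit set is absorbing. Consequently, it either meets the target or consists of states from which the target is inaccessible.

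The ingredients have classical sources. Lemma 2.1 below is a case of the easy half of Lévy's conditional Borel–Cantelli lemma (see Durrett, 2019), and we prove it directly by adding the probabilities of disjoint events. Inequality (1) is the usual open-set form of the Feller property. Arguing through invariance of a limit set is the method of LaSalle (1976), and of Benaïm (1996) in stochastic approximation. For finitely many continuous maps, invariance properties of limit sets are studied by Barnsley and Leśniak (2012) and by Leśniak (2013). They show, among other things, that the limit set is contained in the union of its images, whereas we need the almost sure reverse inclusion. We have not found Theorem 2.2 stated in this form, although it may be known to specialists. Our contribution is the resulting proof of the recurrence theorem.

Section 2 contains the entire proof, and Section 3 gives two brief applications. The appendix, which is not used elsewhere, treats the auxiliary theorems of Mendelson and Nelken.

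## 2 General Theory

Let $(X,d)$ be a compact metric space of states, let $(V,\nu)$ be a probability space of inputs, and let $T:X\times V\to X$ be a measurable learning rule. The process is
$$X_{n+1}=T(X_n,V_n),$$
where the inputs $V_n$ have law $\nu$ and are independent of each other and of $X_0$. The law of $X_0$ is arbitrary. We write $P_0$ and $\mathbb E$ for the resulting probability and expectation, $P_x$ for the law of the process started at $x$, and $\chi_B$ for the indicator of $B$. By convention, $d(x,\emptyset)=\infty$.

For a Borel set $B\subset X$, put
$$p(x,B)=\nu\{v: T(x,v)\in B\},\qquad h_B(x)=P_x(X_n\in B\text{ for some }n\ge 0).$$
Call $B$ *absorbing* if $p(x,B)=1$ for every $x\in B$. A process started in such a set almost surely never leaves it.

The *limit set* $L$ of an orbit $(X_n)$ is the set of limits of its convergent subsequences. It is nonempty and compact. We say that the orbit *abandons* a set if it visits that set only finitely many times. Thus $z\notin L$ exactly when the orbit abandons some neighborhood of $z$.

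**Lemma 2.1.** *Let $U\subset X$ be a Borel set. Almost surely, if the orbit abandons $U$, then $p(X_n,U)\to0$.*

**Proof:** Let $E_{m,n}$ be the event that none of $X_m,\dots,X_n$ lies in $U$. For fixed $m$, the events $E_{m,n}\cap\{X_{n+1}\in U\}$, $n\ge m$, are disjoint. Since $V_n$ is independent of $(X_0,\dots,X_n)$,
$$\mathbb E\sum_{n\ge m}\chi_{E_{m,n}}\,p(X_n,U)=\sum_{n\ge m}P_0\big(E_{m,n}\cap\{X_{n+1}\in U\}\big)\le 1 .$$
Hence, almost surely, the series on the left converges for every $m$. If the orbit abandons $U$, then for some $m$ all the indicators in the series equal 1, so $p(X_n,U)\to 0$. ■

The continuity assumption is that of Mendelson and Nelken.

**Assumption 1.** *Whenever $y_j\to y$ in $X$, we have $T(y_j,v)\to T(y,v)$ for $\nu$-almost every $v$. The exceptional set may depend on $y$ and on the sequence.*

If $U$ is open and $y_j\to y$, this gives $\chi_U(T(y,v))\le\liminf_j\chi_U(T(y_j,v))$ for almost every $v$. By Fatou's lemma,
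$$p(y,U)\le\liminf_{j\to\infty}p(y_j,U).\tag{1}$$

**Theorem 2.2.** *Under Assumption 1, the limit set of almost every orbit is absorbing.*

**Proof:** Choose a countable base of open sets for $X$. Almost every orbit satisfies the conclusion of Lemma 2.1 for all the basic sets at once. Fix such an orbit, and let $y=\lim_j X_{n_j}$ be any point of its limit set $L$. For each abandoned basic set $U$, (1) gives
$$p(y,U)\le\liminf_{j\to\infty}p(X_{n_j},U)=0 .$$
The union of these countably many sets is $X\setminus L$. Hence $p(y,L)=1$. ■

The theorem of Mendelson and Nelken follows.

**Corollary 2.3.** *Suppose that Assumption 1 holds. Let $O\subset X$ be open, and let $A\subset X$ be any set such that $h_O>0$ on $X\setminus A$. Then*
$$P_0\Big(\{d(X_n,A)\to0\}\cup\{X_n\in O\text{ infinitely often}\}\Big)=1 .$$
*In particular, if $h_O>0$ everywhere, then almost every orbit visits $O$ infinitely often.*

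**Proof:** Fix an orbit whose limit set $L$ is absorbing. If $L$ meets the open set $O$, the orbit visits $O$ infinitely often. Otherwise $L$ is an absorbing set disjoint from $O$, so $h_O=0$ on $L$, and therefore $L\subset A$. By compactness, every subsequence of the orbit then has a further subsequence converging to a point of $A$. Thus $d(X_n,A)\to0$. ■

**Remark 1.** The null set in Theorem 2.2 does not depend on $O$ or $A$. Almost every orbit therefore satisfies the alternative of Corollary 2.3 for all admissible pairs $(O,A)$ simultaneously.

**Remark 2.** Counting only times $n\ge1$ in the definition of $h_O$ can only decrease $h_O$. The corollary therefore covers that convention too.

## 3 Examples

Theorem 2.2 can also be applied directly, without examining $h_O$.

### 3.1 The Perceptron

Let $X=V$ be the unit sphere in $\mathbb R^k$, $k\ge2$, and let $\nu$ be absolutely continuous with respect to surface measure. For a teacher $t\in X$ and a step size $0<\varepsilon<1$, the rule is
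$$T(x,v)=\frac{x+\varepsilon f_x(v)v}{\|x+\varepsilon f_x(v)v\|},\qquad f_x(v)=\chi_{\{\langle t,v\rangle\ge0\}}-\chi_{\{\langle x,v\rangle\ge0\}} .$$
Assumption 1 holds because $T(\cdot,v)$ is continuous at $x$ whenever $\langle x,v\rangle\neq0$. A state $y$ is *correct* if $f_y=0$ $\nu$-almost everywhere.

**Corollary 3.1.** *Almost surely, if the orbit converges, its limit is correct.*

**Proof:** If $L=\{y\}$ is absorbing, then $T(y,v)=y$ for almost every $v$. This equality forces $f_y(v)=0$ unless $v=\pm y$, and these two points form a null set. ■

### 3.2 Processes with energy functionals

Let $F:X\to\mathbb R$ be continuous, and let
$$G(x)=\int F(T(x,v))\,d\nu(v)-F(x)$$
be its mean change in one step. The following is Theorem 3.2 of Mendelson and Nelken (2001).

**Corollary 3.2.** *Under Assumption 1, almost every orbit visits $\{G>-\delta\}$ infinitely often, for every $\delta>0$.*

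**Proof:** Fix an orbit whose limit set $L$ is absorbing, and let $y$ minimize $F$ on $L$. Since $T(y,v)\in L$ for almost every $v$, we have $G(y)\ge0$. By Assumption 1 and bounded convergence, $G$ is continuous. Hence $\{G>-\delta\}$ is a neighborhood of the limit point $y$. ■

## 4 Concluding Remarks

The proof uses the hitting probability $h_O$ only through the fact that it vanishes on an absorbing set disjoint from $O$. This is why neither its semicontinuity nor a uniform lower bound is needed.

Assumption 1 enters only through the implication that $y_j\to y$ and $p(y_j,U)\to0$ force $p(y,U)=0$ for open $U$. The results of Section 2 therefore hold for every Markov kernel with this property. Theorem 2.2 also holds on any separable metric space, where $L$ may be empty, and the alternative of Corollary 2.3 then holds for almost every relatively compact orbit. Like the original argument, ours gives no estimate of the waiting time.

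## A Appendix

Section 2 bypasses Theorems 2.1, 2.4 and 2.5 of Mendelson and Nelken (2001). For readers who want those statements as well, we record proofs. These arguments are standard and are not claimed as new.

### A.1 Recurrence from a lower bound

**Proposition A.1.** *Let $O$ be a Borel set. Almost surely, if the orbit abandons $O$, then $h_O(X_n)\to0$.*

**Proof:** Fix $\delta>0$ and integers $N\ge m\ge0$. Let $\tau$ be the first $n\ge m$ with $X_n\in O$, and let $\sigma$ be the first $n\ge N$ with $h_O(X_n)\ge\delta$. Each is infinite if there is no such $n$. The strong Markov property at $\sigma$ gives
$$\delta\,P_0\big(\tau=\infty,\ h_O(X_n)\ge\delta\text{ infinitely often}\big)\le\delta\,P_0(\sigma<\tau)\le P_0(N<\tau<\infty).$$
The right side tends to 0 as $N\to\infty$, so the event on the left is null. Take the union over $m$ and rational $\delta>0$. ■

The proof applies to any homogeneous Markov chain. It shows that an orbit abandoning $O$ almost surely abandons every set on which $\inf h_O>0$, which is their Theorem 2.1. If $h_O$ is lower semicontinuous, it also shows that $h_O$ vanishes on the limit set of such an orbit. By compactness, $d(X_n,A)\to0$ whenever $h_O>0$ off $A$, which is their Theorem 2.4.

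### A.2 Semicontinuity of the hitting probability

**Proposition A.2.** *Under Assumption 1, $h_O$ is lower semicontinuous for every open set $O$.*

**Proof:** The functions $g_k(x)=P_x(X_n\in O\text{ for some }n\le k)$ satisfy
$$g_0=\chi_O,\qquad g_{k+1}(x)=\max\Big\{\chi_O(x),\ \int g_k(T(x,v))\,d\nu(v)\Big\}.$$
By induction, Assumption 1 and Fatou's lemma, each $g_k$ is lower semicontinuous. So is their supremum $h_O$. ■

This is their Theorem 2.5, with $h_O$ as they define and use it. The words "infinitely often" in their statement should read "for some $n$". Indeed, for $T(x,v)=x^2$ on $[0,1]$ and $O=(1/2,1]$, the probability of infinitely many visits is $\chi_{\{1\}}(x)$, which is not lower semicontinuous.
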